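# Cycles Are the Only Obstruction to Global Convergence of Proximal Gradient Methods for Nonsmooth, Nonconvex Minimax: A Converse Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs in nonconvex optimization rest on a Lyapunov function that has to be found anew for each method, and an unsuccessful search proves nothing. We establish a converse theorem for nonsmooth, nonconvex-strongly concave minimax problems, with composite minimization as a special case. It covers a broad family of single-loop methods with constant coefficients, including alternating, parallel, inertial, optimistic, and smoothed proximal gradient schemes. Suppose that such a method has no periodic orbit on the semialgebraic members of a problem class. Then, on every class with strictly tighter constants, it has a dimension-free $O(\epsilon^{-2})$ complexity bound, its bounded runs give rise to perturbed gradient-like descent sequences in the sense of Cohen and Teboulle, and these runs converge with finite length for semialgebraic data. Thus, up to an arbitrarily small change of the constants, subsequence convergence, complexity, and global convergence are the same property. As an application, we find the exact step size thresholds of the parallel and alternating methods.

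**Keywords:** nonconvex nonsmooth minimax • proximal gradient method • Kurdyka–Łojasiewicz property • converse Lyapunov theorem • closing lemma • global convergence

## 1. Introduction

Many problems in robust optimization and learning take the form

$$\min_{u\in\mathbb R^n}\max_{v\in\mathbb R^m}\{K(u,v):=f(u)+c(u,v)-g(v)\},\tag{M}$$

where $c$ is smooth and strongly concave in $v$, $g$ is convex, and $f$ need only be lower semicontinuous (lsc). The goal is a critical point of $\Theta(u):=\max_vK(u,v)$. The case $m=0$ is nonconvex composite minimization.

First-order methods for (M) come with three kinds of guarantees. *Subsequence convergence* says that cluster points are critical. An *iteration complexity* bound, typically $O(\epsilon^{-2})$, is uniform over a problem class; see Boţ and Böhm [4], Chen et al. [5], Lin et al. [13], and Zhang et al. [22]. *Global convergence* says that a bounded sequence of iterates converges when the data are semialgebraic. It is usually obtained by constructing a Lyapunov function that fits the mechanism of Attouch et al. [1] and Bolte et al. [2]; see Chen et al. [6], Ma et al. [14], and Ochs et al. [15].

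Descent-ascent methods do not decrease $\Theta$ monotonically. Cohen and Teboulle [7] therefore extended the mechanism to *perturbed gradient-like descent sequences*. They applied it to the parallel and alternating proximal gradient descent-ascent methods (PPGDA and APGDA) and suggested that it could serve elsewhere.

All these results are sufficient conditions, proved one method at a time. How much do they miss? A method might converge on every problem without a uniform rate. It might have only critical cluster points and yet fail to converge on semialgebraic data. It might converge for a reason that no descent argument captures, or fail only through chaotic behavior.

We show that none of this happens, except possibly on the boundary of the set of admissible problem constants. Our main result (Theorem 2) is the following dichotomy for every method in the family of Section 2.

> *Either the method has an $O(\epsilon^{-2})$ complexity bound, fits the perturbed descent mechanism, and converges globally, or, after an arbitrarily small relaxation of the constants, it has a periodic orbit that contains no solution on some semialgebraic problem.*

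In this sense the mechanism is complete. In particular, a purely qualitative subsequence convergence theorem implies both a complexity bound and global convergence (Corollary 1).

The proof turns on one dissipation inequality. Section 3 shows that this inequality produces the required perturbation sequence. Section 4 shows that its failure produces an exact cycle. A violating run may end far from where it started. We bring it back along a slow path, steered by an extra primal variable that acts as a clock. We then remove the remaining errors by a small perturbation of $c$ in a higher dimension.

Section 5 applies the dichotomy to PPGDA and APGDA. Cohen and Teboulle [7] compared their sufficient step sizes to support the hypothesis that alternation is more efficient. We compute the exact thresholds. Alternation does allow strictly larger steps, but by a factor below $(2\kappa+1)/(2\kappa-1)$, where $\kappa$ is the condition number of the inner problem.

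**Remark 1 (Comparison with Earlier Work, and Scope).** Cycles have been used to refute convergence on convex classes by Lessard et al. [12] and Goujaud et al. [8, 9]. Goujaud et al. [8, section V] ask whether a method that converges on one function of a class and diverges on another must cycle on some function. We answer this affirmatively for our nonconvex classes, up to the small relaxation of constants. We do not treat convex classes, such as those in Goujaud et al. [10].

The closest converse result we know is that of Kharitenko and Scherer [11]. For slope-restricted feedback systems, they show that failure of the O'Shea–Zames–Falb test forces arbitrarily large input-output gains in high dimension. Upadhyaya et al. [19] characterize, for convex problems, the existence of Lyapunov inequalities of a prescribed quadratic form. Our argument prescribes no form, needs no interpolation conditions for $c$, and yields exact unforced cycles.

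We borrow three devices: the available storage of Willems [20], symmetrization over cyclic shifts as in [9, 11], and interpolation by a maximum of minorants (see Taylor et al. [18]). The term "closing" alludes to Pugh [16], whose theorem is not used. Our result does not cover methods that evaluate a partial gradient several times per iteration, such as extragradient. It gives no bound on the dimension of the cycle or on the complexity constant.

### 1.1. Notation

We follow Rockafellar and Wets [17]. The limiting subdifferential is $\partial$, the indicator function of $S$ is $\iota_S$, and $x=(u,v)$. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. For an $M$-periodic sequence, $\|a\|_M^2:=\sum_{k=1}^M\|a^k\|^2$. The letter $C$ denotes constants that depend only on the method and on the parameters $L_{uu},L_{uv},L_{vv},\sigma,\rho$ below. They never depend on the dimension.

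## 2. The Problem Classes and a Unified Scheme

Fix $L_{uu},L_{uv}>0$, $L_{vv}\ge\sigma>0$, and $\rho\in[0,\infty]$. For $\delta\in[0,\sigma/2]$, let $\mathcal P_\delta$ be the class of triples $(f,c,g)$, in all dimensions, that satisfy the following assumption. We write $\mathcal P:=\mathcal P_0$.

**Assumption 1 (The Class $\mathcal P_\delta$).**

i. $f$ is proper and lsc. If $\rho<\infty$, then $f+\frac\rho2\|\cdot\|^2$ is convex.

ii. $g$ is proper, lsc, and convex.

iii. $c$ is $C^1$, and $c(u,\cdot)$ is $(\sigma-\delta)$-strongly concave. The map $\nabla_uc(\cdot,v)$ is $(L_{uu}+\delta)$-Lipschitz, the maps $\nabla_uc(u,\cdot)$ and $\nabla_vc(\cdot,v)$ are $(L_{uv}+\delta)$-Lipschitz, and $\nabla_vc(u,\cdot)$ is $(L_{vv}+\delta)$-Lipschitz.

The case $\rho=\infty$ is the model of [7], with the strong concavity placed in $c$. Let $\mathcal C_\delta$ denote the couplings that satisfy (iii). For $C^2$ functions, (iii) is a convex constraint on the Hessian at each point. Adding a function with $\delta'$-Lipschitz gradient maps $\mathcal C_\delta$ into $\mathcal C_{\delta+\delta'}$. The class $\mathcal P_\delta$ is preserved by separable sums, by the scalings $K\mapsto t^2K(\cdot/t)$, and by appending primal coordinates on which the data do not depend.

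Let $v^*(u)$ be the maximizer of $c(u,\cdot)-g$, and let $\phi(u)$ be the maximal value, so that $\Theta=f+\phi$. By [7, lemmas 1 and 2, proposition 1], for problems in $\mathcal P$ the map $v^*$ is $(L_{uv}/\sigma)$-Lipschitz, and $\nabla\phi(u)=\nabla_uc(u,v^*(u))$ is $(L_{uu}+L_{uv}^2/\sigma)$-Lipschitz. The same holds in $\mathcal P_\delta$ with the adjusted constants. We call $(u,v)$ a *solution* if $0\in\partial\Theta(u)=\partial f(u)+\nabla\phi(u)$ and $v=v^*(u)$.

A real power series $F(z)=\sum_{j\ge0}F_jz^j$ acts on sequences by $(Fa)^k:=\sum_jF_ja^{k-j}$. A method is specified by step sizes $\alpha,\beta>0$ and eight such series.

**Algorithm 1 (A Unified Scheme with Constant Coefficients)**

Input: a bounded initial history $\{x^k\}_{k\le0}$. The query points and partial gradients are

$$y_1^k=((A_1u)^k,(B_1v)^{k+1}),\quad y_2^k=((A_2u)^k,(B_2v)^k),\quad G_1^k=\nabla_uc(y_1^k),\quad G_2^k=\nabla_vc(y_2^k).$$

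For $k=0,1,2,\ldots$

$$v^{k+1}=\operatorname{prox}_{\beta g}\big((B_0v)^k+\beta(P_2G_2)^k\big),\qquad u^{k+1}\in\operatorname{prox}_{\alpha f}\big((A_0u)^k-\alpha(P_1G_1)^k\big).\tag{2.1}$$

A *run* is any sequence $\{x^k\}_{k\in\mathbb Z}$ obtained in this way. The initial history is arbitrary. When the series are polynomials, only finitely many initial points matter.

**Assumption 2 (The Method).**

i. All eight series have radius of convergence greater than one and take the value $1$ at $z=1$.

ii. $A_1,A_2,B_1,B_2,P_1,P_2$ have no zero on the unit circle.

iii. $Z(z):=(1-zA_0(z))/(1-z)$ has no zero in the closed unit disc.

iv. Either $\rho=\infty$ or $\alpha\rho<1$.

Item (i) expresses consistency and fading memory, (ii) holds generically, and (iii) says that primal momentum is damped. Because $Z(0)=1$, item (iii) gives $Z(1)>0$. Assumption 2 is in force throughout.

The following choices satisfy (i)–(iii); unlisted series equal $1$.

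- APGDA has all series equal to $1$, and PPGDA has $B_1=z$.
- Heavy-ball momentum is $A_0=1+\mu(1-z)$ with $|\mu|<1$. Nesterov's momentum, for $0\le\mu<1$, also has $A_1=A_0$. Dual momentum is analogous.
- Optimistic steps have $P_1=P_2=2-z$, and dual extrapolation is $B_1=2-z$.
- The smoothing of Zhang et al. [21] is $A_0=1-\mu+\mu\tau/(1-(1-\tau)z)$ with $\mu,\tau\in(0,1]$.

Updating $u$ before $v$ amounts to shifting the index of $v$.

### 2.1. Residuals and Defects

Let $\bar\rho:=\min\{\rho,1/\alpha\}$. A pair $(x,\omega)$ with $x\in\operatorname{dom}f\times\operatorname{dom}g$ and $\omega=(\xi,-\zeta)$ is *admissible* if, for all $u'$ and $v'$,

$$f(u')\ge f(u)+\langle\xi,u'-u\rangle-\tfrac{\bar\rho}2\|u'-u\|^2,\qquad g(v')\ge g(v)+\langle\zeta,v'-v\rangle.\tag{2.2}$$

This is equivalent to $u\in\operatorname{prox}_{\alpha f}(u+\alpha\xi)$ and $v=\operatorname{prox}_{\beta g}(v+\beta\zeta)$. The vector $w:=\omega+\nabla c(x)$ plays the role of a gradient of $K$. Indeed, applying (2.2) at two admissible pairs gives

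$$|K(x')-K(x)-\langle w,x'-x\rangle|\le\|w'-w\|\,\|x'-x\|+C\|x'-x\|^2.\tag{2.3}$$

For any sequence $\{(x^k,\omega^k)\}$ with $x^k$ bounded as $k\to-\infty$, define the *defect* $e^k=(e_1^k,e_2^k)$ by

$$e_1^k=\xi^{k+1}+\frac{u^{k+1}-(A_0u)^k}{\alpha}+(P_1G_1)^k,\qquad e_2^k=-\zeta^{k+1}-\frac{v^{k+1}-(B_0v)^k}{\beta}+(P_2G_2)^k.$$

Step $k$ of (2.1) holds exactly when $e^k=0$ for some admissible $(x^{k+1},\omega^{k+1})$. Along a run, this determines $\omega^k$ and $w^k$ for $k\ge1$.

Fix $\lambda\in(0,1)$ such that $|F_j|\le C\lambda^j$ for all eight series. Define the *residual* $r_k\ge0$ by

$$r_k^2:=\sum_{j\ge0}\lambda^j\|x^{k-j}-x^{k-j-1}\|^2=\lambda r_{k-1}^2+\|x^k-x^{k-1}\|^2.\tag{2.4}$$

Summing increments gives

$$\|x^{k-j}-x^k\|\le C\lambda^{-j/2}r_k\qquad(j\ge0).\tag{2.5}$$

**Lemma 1 (Fading Memory).** *Suppose that two sequences satisfy $\omega^{k+1}=\tilde\omega^{k+1}$ and $\|x^{k+1-j}-\tilde x^{k+1-j}\|\le D\lambda^{-j/2}$ for all $j\ge0$. Then $\|y_\ell^k-\tilde y_\ell^k\|+\|e^k-\tilde e^k\|\le CD$ for $\ell=1,2$. In particular, every sequence satisfies*

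$$\|y_\ell^k-x^{k+1}\|+\|e^k-w^{k+1}\|\le Cr_{k+1}.\tag{2.6}$$

**Proof.** We have $\sum_i|F_i|\lambda^{-(i+j)/2}\le C\lambda^{-j/2}$. Hence each series preserves a bound of the assumed form, up to a factor $C$. So does the Lipschitz map $\nabla c$, and the first claim follows. For (2.6), use (2.5) to compare with the constant sequence $(x^{k+1},\omega^{k+1})$, whose defect is $w^{k+1}$. □

**Lemma 2 (Estimates Along a Run).** *Write $K_k:=K(x^k)$. For every run and every $k\ge1$,*

$$\|w^k\|+\|v^k-v^*(u^k)\|+\operatorname{dist}(0,\partial\Theta(u^k))\le Cr_k,$$

$$0\le\Theta(u^k)-K_k\le Cr_k^2,\qquad|K_{k+1}-K_k|\le Cr_{k+1}^2.$$

**Proof.** Since $e^{k-1}=0$, (2.6) bounds $w^k$. Its second block is a supergradient at $v^k$ of the strongly concave function $K(u^k,\cdot)$. This bounds $\|v^k-v^*(u^k)\|$ and $\Theta(u^k)-K_k$. The vector $\xi^k+\nabla_uc(u^k,v^*(u^k))$ lies in $\partial\Theta(u^k)$ and is within $Cr_k$ of the first block of $w^k$. The last estimate follows from (2.3) and $r_k\le\lambda^{-1/2}r_{k+1}$. □

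## 3. From Dissipation to the Convergence Mechanism

We first recall the mechanism of Cohen and Teboulle [7, definition 2].

**Definition 1 (Perturbed Gradient-Like Descent Sequence).** Let $\Psi$ be proper and lsc. A sequence $\{(z^k,\nu_k)\}\subseteq\operatorname{dom}\Psi\times\mathbb R_+$ is a *perturbed gradient-like descent sequence* for $\Psi$ if there are $c_1,c_2>0$ such that

- (C1) $c_1(\|z^{k+1}-z^k\|^2+\nu_k^2)\le(\Psi(z^k)+\frac12\nu_k^2)-(\Psi(z^{k+1})+\frac12\nu_{k+1}^2)$;
- (C2) $\operatorname{dist}(0,\partial\Psi(z^{k+1}))\le c_2(\|z^{k+1}-z^k\|+\nu_k)$;
- (C3) $\limsup\Psi(z^k)\le\Psi(\bar z)$ along every subsequence converging to a point $\bar z$.

By [7, theorem 1], if $\{z^k\}$ is also bounded and $\Psi$ is semialgebraic, then $\sum_k\|z^{k+1}-z^k\|<\infty$.

We apply this to $\Psi(u,t):=\Theta(u)-\frac12t^2$, whose critical set is $\operatorname{crit}\Theta\times\{0\}$. The scalar $t$ allows the correction to $\Theta$ to have either sign.

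**Definition 2 (Dissipativity).** The method is *dissipative* if there is $\gamma\in(0,1]$ such that, for every problem in $\mathcal P$, every run, and all $1\le i\le j$,

$$\gamma\sum_{k=i+1}^jr_k^2\le K_i-K_j+\frac{r_i^2+r_j^2}\gamma.\tag{3.1}$$

**Theorem 1 (Complexity, Descent, and Global Convergence).** *Suppose that the method is dissipative. There is a constant $C_*$ such that the following hold for every problem in $\mathcal P$ and every run.*

i. *With $\mathcal E:=\Theta(u^1)-\inf\Theta+r_1^2$, we have $\sum_{k\ge1}r_k^2\le C_*\mathcal E$. If $\inf\Theta>-\infty$, then for each $\epsilon>0$ some $1\le k\le1+C_*\mathcal E/\epsilon^2$ satisfies*
$$\|u^{k+1}-u^k\|+\operatorname{dist}(0,\partial\Theta(u^k))+\|v^k-v^*(u^k)\|\le\epsilon.\tag{3.2}$$

ii. *If the run is bounded, there are $t_k$ and $\nu_k$, with $|t_k|,\nu_k\in[r_k/C_*,C_*r_k]$, such that $\{((u^k,t_k),\nu_k)\}_{k\ge1}$ is a perturbed gradient-like descent sequence for $\Psi$, with $c_1=1/C_*$ and $c_2=C_*$. Every cluster point of the run is a solution.*

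iii. *If the run is bounded and $\Theta$ is semialgebraic, as it is when $f,c,g$ are, then $\sum_{k\ge1}\|x^{k+1}-x^k\|<\infty$ and $x^k$ converges to a solution.*

**Proof.** Constants in this proof may also depend on $\gamma$.

(i) Consider first a bounded run. Then $r_j$ is bounded, and $K_j$ is bounded below by Lemma 2 and the lower semicontinuity of $\Theta$. Thus (3.1) gives $\sum r_k^2<\infty$, so $r_j\to0$. Taking $i=1$ and $j\to\infty$, we obtain

$$\gamma\sum_{k\ge2}r_k^2\le\Theta(u^1)-\inf\Theta+r_1^2/\gamma.\tag{3.3}$$

Now take any run and any $N$. Choose a closed ball $\mathcal U$ containing $u^1,\dots,u^N$, and a closed ball $\mathcal V$ containing $v^1,\dots,v^N$ and $v^*(\mathcal U)$. The problem $(f+\iota_{\mathcal U},c,g+\iota_{\mathcal V})$ belongs to $\mathcal P$ and has primal objective $\Theta+\iota_{\mathcal U}$. The first $N$ steps remain valid for it, and by compactness they extend to a bounded run. Hence (3.3) holds for the original run with the sum stopped at $N$. Let $N\to\infty$. Finally, the left side of (3.2) is at most $Cr_{k+1}$ by Lemma 2.

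(ii) Define the available storage

$$V_k:=\sup_{j\ge k}\Big\{K_j-\frac{r_j^2}\gamma+\gamma\sum_{l=k+1}^jr_l^2\Big\}.$$

The choice $j=k$ and (3.1) give $|V_k-K_k|\le r_k^2/\gamma$. Hence $|V_k-\Theta(u^k)|\le C_1r_k^2$ for a constant $C_1>0$. Restricting the supremum to $j\ge k+1$ gives

$$V_k-V_{k+1}\ge\gamma r_{k+1}^2.\tag{3.4}$$

Set

$$t_k:=2(-1)^k\sqrt{C_1}\,r_k,\qquad\tfrac12\nu_k^2:=V_k-\Psi(u^k,t_k)\in[C_1r_k^2,\,3C_1r_k^2].$$

Each of $\|u^{k+1}-u^k\|$, $|t_{k+1}-t_k|$, and $\nu_k$ is at most $Cr_{k+1}$, so (3.4) gives (C1). By Lemma 2 and the alternating signs,

$$\operatorname{dist}(0,\partial\Psi(u^{k+1},t_{k+1}))\le Cr_{k+1},\qquad r_{k+1}\le C|t_{k+1}-t_k|.\tag{3.5}$$

This gives (C2).

Suppose that $u^k\to\bar u$ along a subsequence. The vectors $\xi^k$ are bounded, so (2.2) with $u'=\bar u$ gives $\limsup f(u^k)\le f(\bar u)$. This proves (C3). With lower semicontinuity, it also gives $\Theta(u^k)\to\Theta(\bar u)$, and this value is finite because $\Theta(u^k)\le V_1+C_1r_k^2$. Since $r_k\to0$, Lemma 2 and the closedness of the limiting subdifferential show that cluster points are solutions.

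(iii) By [7, theorem 1], $\sum|t_{k+1}-t_k|<\infty$. Then (3.5) gives $\sum r_k<\infty$, and $\|x^k-x^{k-1}\|\le r_k$. The limit is a solution by (ii). □

By (3.4) and (3.5), $(u^k,t_k,\nu_k)$ is also an ordinary gradient-like descent sequence for $\Theta(u)-\frac12t^2+\frac12\nu^2$. Item (iii) therefore follows from Bolte et al. [3, theorem 6.2] as well.

## 4. From the Failure of Dissipation to a Cycle

A *loop* is an $M$-periodic sequence of admissible pairs $(x^k,\omega^k)$, $k\in\mathbb Z$, with $M\ge2$. A loop with zero defect is a periodic run. For a loop, put

$$\Delta(t):=\|x^{\cdot+t}-x\|_M,\qquad\operatorname{sep}:=\min_{t\not\equiv0\ (\mathrm{mod}\ M)}\Delta(t).$$

We first construct loops whose defect is small relative to $\Delta(1)$. We then make it small relative to $\operatorname{sep}$, and finally we remove it.

### 4.1. Three Tools

*Symmetrization.* Given a loop, take the separable sum of $M$ copies of the problem and set $X^k:=(x^{k+1},\dots,x^{k+M})$. Stack the vectors $\omega^k$ in the same way. The resulting pairs are admissible, and their query points and defects are the stacked ones. Thus $\|X^k-X^l\|=\Delta(k-l)$, and the defect at every single step has norm $\|e\|_M$.

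*Interpolation.* Given finitely many admissible pairs, we may replace $f$ and $g$ by

$$\max_k\{f(u^k)+\langle\xi^k,\cdot-u^k\rangle-\tfrac{\bar\rho}2\|\cdot-u^k\|^2\},\qquad\max_k\{g(v^k)+\langle\zeta^k,\cdot-v^k\rangle\}.\tag{4.1}$$

This preserves the class, the values at the given points, and the admissibility of the given pairs.

After this replacement, $f+\frac{\bar\rho}2\|\cdot\|^2$ and $g$ are polyhedral convex functions. Their subdifferential graphs are finite unions of polyhedra. They are connected, since Minty's parametrization makes each homeomorphic to a Euclidean space [17, theorems 12.15 and 12.17]. Hence any two admissible pairs are joined by a polygonal path of admissible pairs. By pausing at its corners, we can parametrize this path in a $C^\infty$ way.

*Bumps.* Fix a piecewise polynomial $C^3$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

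$$b[y,E,R](x):=\chi(\|x-y\|/R)\,\langle E,x-y\rangle.$$

Its gradient is $E$ for $\|x-y\|\le R$ and zero for $\|x-y\|\ge2R$. Its Hessian has norm at most $C\|E\|/R$ in every dimension.

**Lemma 3 (Semialgebraic Replacement).** *Let $c\in\mathcal C_\delta$, let $\delta<\delta'\le\sigma/2$, and let $Y$ be a finite set. There is a semialgebraic $C^3$ function in $\mathcal C_{\delta'}$ with the same values and gradients as $c$ on $Y$.*

**Proof.** It suffices to match these data arbitrarily well within $\mathcal C_{(\delta+\delta')/2}$. The remaining errors $a_y,E_y$ are then removed by adding $\chi(\|x-y\|/R_0)(a_y+\langle E_y,x-y\rangle)$ for each $y\in Y$, where the fixed radius $R_0$ makes the supports disjoint. Mollification preserves $\mathcal C_\delta$, so we may assume that $c$ is smooth.

Let
$$Q(x):=c(0)+\langle\nabla c(0),x\rangle+\tfrac{L_{uu}}2\|u\|^2-\tfrac\sigma2\|v\|^2,$$
which belongs to $\mathcal C_0$. For $T\ge1$, let $\psi(x):=\chi(T^{-1}\log\|x\|)$, with $\psi(0)=1$. We have

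$$|c-Q|\le C\|x\|^2,\quad\|\nabla(c-Q)\|\le C\|x\|,\quad\|\nabla\psi\|\le\frac C{T\|x\|},\quad\|\nabla^2\psi\|\le\frac C{T\|x\|^2}.$$

Hence the Hessian of $\hat c:=Q+\psi(c-Q)$ is within $C/T$ of $\psi\nabla^2c+(1-\psi)\nabla^2Q$. For large $T$, we have $\hat c\in\mathcal C_{\delta+C/T}$ and $\hat c=c$ near $Y$.

The function $\hat c-Q$ is supported in a ball $\{\|x\|\le R\}$. Approximate it by a polynomial $p$ in the $C^2$ norm on $\{\|x\|\le2R\}$. Then $Q+\chi(\|x\|/R)p$ is semialgebraic and $C^3$, and its difference from $\hat c$ is arbitrarily small in the global $C^2$ norm. □

### 4.2. Closing a Run into a Loop

**Proposition 1 (Loops with Small Defect).** *Suppose that the method is not dissipative. For all $\delta\in(0,\sigma/2]$ and $\eta>0$, some problem in $\mathcal P_\delta$ has a loop with $\|e\|_M<\eta\,\Delta(1)$.*

**Proof.** *Step 1: A stretch with small residuals at both ends.* Let $\gamma>0$ be small, and take a run that violates (3.1). After shifting time, we may assume $i=1$ and $j=N\ge2$. Put $S:=\sum_{k=2}^Nr_k^2$ and $W:=K_N-K_1$. The violation reads

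$$(r_1^2+r_N^2)/\gamma<\gamma S+W.$$

Lemma 2 gives $|W|\le CS$. Thus $S>0$, and we scale the problem so that $S=1$. Using (2.4), we obtain for small $\gamma$

$$W>-\gamma,\qquad r_1^2+r_N^2\le C\gamma,\qquad\sum_{k=2}^N\|x^k-x^{k-1}\|^2=1-\lambda+\lambda(r_N^2-r_1^2)\ge\frac{1-\lambda}2.\tag{4.2}$$

Replace $f$ and $g$ by (4.1), using the pairs with $1\le k\le N$.

*Step 2: Making the ends equilibria.* Let $J:=\gamma^{1/4}$, append one primal coordinate, and define

$$\bar x^k:=\begin{cases}x^-:=(x^1,-3J),&k\le0,\\(x^k,0),&1\le k\le N,\\x^+:=(x^N,3J),&k>N.\end{cases}$$

Let $\bar\omega^k$ be $\omega^-:=(\omega^1,0)$, $(\omega^k,0)$, and $\omega^+:=(\omega^N,0)$, respectively. These pairs are admissible. Use the coupling

$$\bar c:=c-b[x^-,(w^1,0),J]-b[x^+,(w^N,0),J].$$

By Lemma 2 and (4.2), the bumps have Hessians of norm at most $CJ$. Hence $\bar c\in\mathcal C_{\delta/4}$ for small $\gamma$. For the new problem,

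$$\omega^\pm+\nabla\bar c(x^\pm)=0,\qquad K(x^+)-K(x^-)=W.\tag{4.3}$$

We estimate the defects $\bar e^k$ in three ranges.

- For $k<0$, the sequence is constant up to index $k+1$, so $\bar e^k=0$.
- For $0\le k<N$, compare with the original sequence $(x^l,0)$. It has zero defect for $\bar c$, because the bumps vanish near the hyperplane on which the new coordinate is zero. By (2.5), the two sequences differ at each index $l\le N$ by at most $CJ\lambda^{l/2}$. Lemma 1 gives $\|\bar e^k\|\le CJ\lambda^{k/2}$.
- For $k\ge N$, the residual of the new sequence satisfies $\bar r_{k+1}^2\le\lambda^{k-N}(r_N^2+18J^2)$. Thus (2.6) and (4.3) give $\|\bar e^k\|\le CJ\lambda^{(k-N)/2}$.

Consequently,

$$\sum_{k\in\mathbb Z}\|\bar e^k\|^2\le C\sqrt\gamma.\tag{4.4}$$

The points $x^\pm$ and the query points with $k<N$ form a finite set. Applying Lemma 3 to it, we may assume that $\bar c$ is $C^3$ and lies in $\mathcal C_{\delta/2}$. This preserves (4.3) and the defects for $k<N$. The argument for $k\ge N$ still applies, so (4.4) remains valid. From now on, $x$ includes the appended coordinate.

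*Step 3: A return path and a clock.* Choose a $C^\infty$ path of admissible pairs $(x(\tau),\omega(\tau))$, $\tau\in[0,1]$, that equals $(x^+,\omega^+)$ for $\tau\le1/4$ and $(x^-,\omega^-)$ for $\tau\ge3/4$. The function $w(\tau):=\omega(\tau)+\nabla\bar c(x(\tau))$ is $C^2$ and vanishes outside $(1/4,3/4)$. By (2.3), (4.3), and integration by parts,

$$\int_0^1\langle w,x'\rangle\,d\tau=-W,\qquad\int_0^1\langle w',x\rangle\,d\tau=W.$$

It follows that

$$H(x,\tau):=\int_0^\tau\big(\langle w'(t),x(t)\rangle-W\big)\,dt-\langle w(\tau),x\rangle$$

extends to a $C^2$ function that is $1$-periodic in $\tau$. Extending $w$ periodically too, we have

$$\nabla_xH=-w(\tau),\qquad\partial_\tau H=-W\quad\text{if }x=x(\tau)\text{ or }\operatorname{dist}(\tau,\mathbb Z)\le\tfrac14.\tag{4.5}$$

Thus adding $H$ makes each point of the path an equilibrium in $x$, while exerting a constant force on $\tau$.

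For $s\in\mathbb C$, define the compactly supported $C^2$ function

$$\hat H(x,s):=\chi(\|x\|/T)\,\chi\big(4\big||s|-1\big|\big)\,H\big(x,\tfrac{\arg s}{2\pi}\big).$$

Since $H$ is affine in $x$, we can fix $T$ so large that $\|\nabla^2_{xx}\hat H\|\le\delta/4$. We also require $\{\|x\|<T\}$ to contain every query point of every sequence with values in the compact set $\{\bar x^k\}\cup x([0,1])$.

Let $M>8N$ be a multiple of $8$, and put

$$\theta:=\Big(\frac{\alpha\max\{W,\gamma\}}{Z(1)}\Big)^{1/2},\qquad R:=\frac{\theta\sqrt M}{2\pi},\qquad\vartheta:=\frac{2\pi}M.$$

Append $s$ as a primal variable on which $f$ does not depend, and use the coupling $\bar c(x)+\hat H(x,s/R)$. In what follows, $O(\cdot)$ refers to $M\to\infty$ with all earlier choices fixed. The added Hessian has norm at most $\delta/4+O(1/R)$, so the problem lies in $\mathcal P_\delta$ for large $M$.

Define an $M$-periodic loop by

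$$(x^k,\omega^k):=\begin{cases}(\bar x^k,\bar\omega^k),&|k|\le M/4,\\(x(k/M),\omega(k/M)),&M/4\le k\le3M/4,\end{cases}\qquad s^k:=R\exp(\mathrm ik\vartheta).$$

The $s$-component of each subgradient is zero.

*Step 4: The defect of the loop.* For $M/8<k<7M/8$, the residual of the $x$-sequence is $O(1/M)$. By (2.6), the $x$-part of $y_\ell^k$ is then $x(k/M)+O(1/M)$. For every $k$, the $s$-part of $y_\ell^k$, divided by $R$, is $\exp(\mathrm ik\vartheta)+O(1/M)$. Therefore (4.5) shows that, for all $k$, the gradient of $\hat H(x,s/R)$ at $y_\ell^k$ has components

$$-w(k/M)+O(M^{-1})\ \text{ in }x,\qquad-\frac W{2\pi R}\,\mathrm i\exp(\mathrm ik\vartheta)+O(M^{-3/2})\ \text{ in }s.\tag{4.6}$$

Applying $P_1$ or $P_2$ preserves these expansions, by Assumption 2(i).

Consider the defect of the $x$-sequence computed with $\bar c$ alone. For $|k|\le M/8$, Lemma 1 shows that it is $\bar e^k+O(\lambda^{M/16})$, and here $w(k/M)=0$. For $M/8<k<7M/8$, (2.6) shows that it is $w(k/M)+O(1/M)$. Adding (4.6), we find that the actual $x$-defect is $\bar e^k+O(1/M)$ in the first range and $O(1/M)$ in the second.

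With $z=\exp(-\mathrm i\vartheta)$, we have

$$s^{k+1}-(A_0s)^k=Z(z)(s^{k+1}-s^k).\tag{4.7}$$

The $s$-defect is therefore

$$\frac{\mathrm i\exp(\mathrm ik\vartheta)}{\sqrt M}\Big(\frac{Z(1)\theta}\alpha-\frac W\theta\Big)+O(M^{-3/2}).$$

The bracket vanishes if $W\ge\gamma$. Otherwise $|W|<\gamma$, and its absolute value is at most $2\gamma/\theta\le C\sqrt\gamma$.

Together with (4.4), these estimates give $\|e\|_M\le C\gamma^{1/4}+O(M^{-1/2})$. By (4.2), $\Delta(1)^2\ge(1-\lambda)/2$. Choose $\gamma$ small and then $M$ large. □

### 4.3. Separating the Points of a Loop

A small defect can be absorbed by bumps only if the query points are far apart compared with it. A loop may have many close returns, and we rule these out with a second clock.

To *add a free clock of size $\theta>0$*, append a primal variable $s\in\mathbb C$ on which the data do not depend. Set $s^k=R\exp(2\pi\mathrm ik/M)$, with zero subgradient component, and choose $R$ so that $\|s^{\cdot+1}-s\|_M=\theta$. By (4.7), this increases $\|e\|_M$ by at most $C\theta$. Moreover,

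$$\|s^{\cdot+t}-s\|_M=\theta\,\frac{\sin(\pi t/M)}{\sin(\pi/M)}\ge\frac{2\theta t}\pi\qquad(1\le t\le M/2).\tag{4.8}$$

**Proposition 2 (Separated Loops).** *Suppose that the method is not dissipative. For all $\delta\in(0,\sigma/2]$ and $\eta>0$, some problem in $\mathcal P_\delta$ has a loop with a free clock and $\|e\|_M<\eta\operatorname{sep}$.*

**Proof.** By Proposition 1 and scaling, there are loops indexed by $h\in\mathbb N$ with $\Delta_h(1)=1$ and defect norms $\eta_h\to0$. Each $\Delta_h$ is even and subadditive, so $\Delta_h(t)\le|t|$. Pass to a subsequence along which $\Delta_h$ converges pointwise on $\mathbb Z$. The zero set of the limit is a subgroup $q\mathbb Z$, with $q=0$ or $q\ge2$.

*Case $q=0$.* Add a free clock of size $\theta_h:=\eta_h+1/h$. The new defect norm is at most $C\theta_h$. By (4.8), for every fixed integer $T\ge1$,

$$\frac{\operatorname{sep}}{\theta_h}\ge\min\Big\{\min_{1\le t\le T}\frac{\Delta_h(t)}{\theta_h},\ \frac{2T}\pi\Big\}.$$

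The inner minimum tends to infinity with $h$. Since $T$ is arbitrary, $\operatorname{sep}/\theta_h\to\infty$.

*Case $q\ge2$.* Symmetrize the $h$th loop. Form a $q$-periodic loop $\tilde X$ by repeating the pairs with indices $1,\dots,q$. For $0\le k<q$ and $j\ge0$,

$$\|\tilde X^{k+1-j}-X^{k+1-j}\|\le j\Delta_h(q)\le C\lambda^{-j/2}\Delta_h(q).$$

By Lemma 1, each of its $q$ defects has norm at most $\eta_h+C\Delta_h(q)$, which tends to zero. Its separation is at least $\min_{1\le t<q}\Delta_h(t)$, which has a positive limit. Add a free clock of size $1/h$ and take $h$ large. □

### 4.4. The Dichotomy

**Theorem 2 (Convergence or Cycles).** *Let $\delta\in(0,\sigma/2]$. At least one of the following holds.*

(A) *The method is dissipative, and all the conclusions of Theorem 1 hold on $\mathcal P$.*

(B) *Some problem in $\mathcal P_\delta$, with $f,c,g$ semialgebraic and $\operatorname{dom}f$ compact, has a periodic run such that no iterate is a solution, $u^{k+1}\ne u^k$ for all $k$, and every proximal step has a unique minimizer.*

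**Proof.** Suppose that the method is not dissipative. Take a loop from Proposition 2 for the class $\mathcal P_{\delta/2}$, with $\eta$ to be chosen.

*Step 1: Removing the defect.* Let $m_0>0$ be a lower bound for the moduli on the unit circle of the six series in Assumption 2(ii). By the discrete Fourier transform, each of them is invertible on $M$-periodic sequences and satisfies $\|Fa\|_M\ge m_0\|a\|_M$.

Solve $P_\ell a_\ell=-e_\ell$ in periodic sequences, for $\ell=1,2$. Symmetrize the loop, and let $Y_\ell^k$ and $E_\ell^k$ be the stacked versions of $y_\ell^k$ and $a_\ell^k$. With $d:=m_0\operatorname{sep}$,

$$\|E_\ell^k\|\le\eta d/m_0^2,\qquad\|Y_\ell^k-Y_\ell^l\|\ge m_0\Delta(k-l)\ge d\quad(k\not\equiv l).$$

The set of distances $\{\|Y_1^k-Y_2^l\|:l\in\mathbb Z\}$ does not depend on $k$. It contains at most one number below $d/2$. Hence we can choose $R\in\{d/16,d/8\}$ so that none of these distances lies in $(R,2R)$. Add to the coupling the function

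$$p:=\sum_{k=1}^Mb[Y_1^k,(E_1^k,0),R]+\sum_{k=1}^Mb[Y_2^k,(0,E_2^k),R].$$

Within each sum the supports are disjoint. Thus $\|\nabla^2p\|\le C\eta\le\delta/4$ for small $\eta$.

At a point $Y_2^l$, each bump of the first sum has gradient $0$ or $(E_1^k,0)$, so it does not affect $\nabla_v$. Likewise, the second sum does not affect $\nabla_u$ at any $Y_1^l$. Therefore $\nabla_up(Y_1^k)=E_1^k$ and $\nabla_vp(Y_2^k)=E_2^k$. The defect is now zero, and $X^k=(U^k,V^k)$ is a periodic run. We again write $c$ for the coupling.

*Step 2: Avoiding solutions.* Split $U=(U',S)$, where $S\in\mathbb C^M$ collects the copies of the free clock. The points $S^1,\dots,S^M$ are distinct, so $U^{k+1}\ne U^k$. By (4.7) and the vanishing of the defect, with $z=\exp(-2\pi\mathrm i/M)$,

$$\nabla_Sc(Y_1^k)=-\frac{Z(z)}{\alpha P_1(z)}(S^{k+1}-S^k)\ne0.$$

Suppose that $\nabla_Sc(X^k)=0$ for some $k$. Then $X^k$ is none of the points $Y_1^l$. Add a bump centered at $X^k$ whose support contains no other iterate or query point, and whose vector is a sufficiently small nonzero vector in an $S$-direction. This changes none of the partial gradients that the method uses. We may thus assume that $\nabla_Sc(X^k)\ne0$ for all $k$, with $c\in\mathcal C_{7\delta/8}$.

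*Step 3: Semialgebraic data.* Apply Lemma 3 to the iterates and query points to make $c$ semialgebraic within $\mathcal C_\delta$. Replace $g$ as in (4.1).

If $\alpha\rho<1$, replace $f$ by its interpolant (4.1) in the variables $U'$, plus the indicator of a ball containing all $U^k$ in its interior. The pairs remain admissible, and the proximal problems are strongly convex.

If $\rho=\infty$, note that $f(U^k)$ does not depend on $k$, by symmetrization. Write the subgradient at $U^k$ as $(\Xi^k,0)$. Then (2.2) gives

$$\|U'^l-U'^k-\alpha\Xi^k\|\ge\|\alpha\Xi^k\|\qquad\text{for all }k,l.$$

Replace $f$ by the indicator of $\bigcup_l\{U'^l\}\times\mathcal B_l$, where the $\mathcal B_l$ are small disjoint closed balls centered at the points $S^l$. By the last inequality, $U^k$ is the unique point of this set nearest to $(U'^k+\alpha\Xi^k,S^k)$.

In both cases the run is preserved, and $f$ is independent of $S$ near each $U^k$. Every element of $\partial f(U^k)$ therefore has zero $S$-component. If $X^k$ were a solution, we would have $0\in\partial f(U^k)+\nabla_uc(X^k)$, which contradicts $\nabla_Sc(X^k)\ne0$. □

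**Corollary 1 (Equivalence of the Guarantees).** *Consider the following properties of a method on a problem class.*

a. *No semialgebraic problem has a nonconstant periodic run.*

b. *On semialgebraic problems, every bounded run has at least one cluster point that is a solution.*

c. *The complexity bound of Theorem 1(i) holds.*

d. *Bounded runs give perturbed gradient-like descent sequences as in Theorem 1(ii).*

e. *On semialgebraic problems, every bounded run has finite length and converges to a solution.*

*If any one of them holds on $\mathcal P_\delta$ for some $\delta>0$, then all five hold on $\mathcal P$.*

**Proof.** Each property excludes (B). For (c), note that $\inf\Theta>-\infty$ when $\operatorname{dom}f$ is compact. For (d), note that (C1) forces $\|u^{k+1}-u^k\|\to0$ along a bounded run. Hence (A) holds. It gives (b)–(e) directly, and it gives (a) because a periodic run is bounded. □

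**Remark 2 (Minimization and Smooth Problems).** Every construction above preserves the condition $m=0$. Theorem 2 and Corollary 1 therefore hold within the class of composite minimization problems. They also hold within the class $f=g=0$, with Theorem 1(i) restricted to bounded runs. In that class one keeps $f=g=0$ throughout, and compactness of $\operatorname{dom}f$ in (B) is replaced by $\inf\Theta>-\infty$. The latter holds because the coupling produced by Lemma 3 equals $Q$ outside a compact set.

## 5. Exact Step Sizes for PPGDA and APGDA

Theorem 2 reduces a convergence analysis to periodic sequences, on which differences of function values sum to zero. We use this for the two methods of Cohen and Teboulle [7]. The first part of the proof sharpens their lemmas 6 and 7. The second uses a cycle on the roots of unity, a shape also used in [9].

**Theorem 3 (Exact Thresholds).** *Let $\rho=\infty$, $\beta=1/L_{vv}$, $\kappa:=L_{vv}/\sigma>1$, and $\Lambda:=L_{uv}^2/\sigma$. Define*

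$$\frac1{\alpha^*}:=\begin{cases}L_{uu}+(2\kappa+1)\Lambda&\text{for PPGDA},\\L_{uu}+(2\kappa-1)\Lambda&\text{for APGDA}.\end{cases}$$

i. *If $\alpha<\alpha^*$, all the conclusions of Theorem 1 hold on $\mathcal P$.*

ii. *If $\alpha>\alpha^*$, the method has a periodic run containing no solution on a problem in $\mathcal P$ with $n=m=2$, $c$ quadratic, $g=0$, and $f$ the indicator of a finite set.*

**Proof.** Put $\kappa':=\kappa$ for PPGDA and $\kappa':=\kappa-1$ for APGDA, so that $1/\alpha^*=L_{uu}+\Lambda+2\kappa'\Lambda$. Let $q:=1-1/\kappa$.

(i) Consider an $M$-periodic run of a problem in $\mathcal P$, and set

$$a_k:=\|v^k-v^*(u^k)\|,\qquad b_k:=\|v^{k+1}-v^*(u^k)\|,\qquad d_k:=\|u^{k+1}-u^k\|.$$

The ascent step is a $q$-contraction with fixed point $v^*(u^k)$. Hence $b_k\le qa_k$ and $a_{k+1}\le b_k+(L_{uv}/\sigma)d_k$. By periodicity,

$$\|a\|_M\le\kappa\frac{L_{uv}}\sigma\|d\|_M,\qquad\|b\|_M\le(\kappa-1)\frac{L_{uv}}\sigma\|d\|_M.$$

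Comparing $u^{k+1}$ with $u^k$ in the proximal problem and applying the descent lemma to $\phi$ gives, for PPGDA,

$$\Theta(u^{k+1})-\Theta(u^k)\le\tfrac12(L_{uu}+\Lambda-1/\alpha)d_k^2+L_{uv}a_kd_k.$$

For APGDA, the same holds with $b_k$ in place of $a_k$. Summing over a period and using the Cauchy–Schwarz inequality, we obtain

$$0\le\tfrac12(1/\alpha^*-1/\alpha)\|d\|_M^2.$$

Thus $d=0$, then $a=0$, and the run is constant.

In $\mathcal P_\delta$, the contraction factor is $\max\{|1-\beta(\sigma-\delta)|,|1-\beta(L_{vv}+\delta)|\}$, which tends to $q$ as $\delta\to0$. The other constants also depend continuously on $\delta$. Because $\alpha<\alpha^*$ is strict, the same argument excludes nonconstant periodic runs in $\mathcal P_\delta$ for small $\delta$. Theorem 2 now gives (A).

(ii) For $t\in(0,1]$, take $g=0$ and

$$c(u,v):=\tfrac{tL_{uu}}2\|u\|^2+\sqrt t\,L_{uv}\langle u,v\rangle-\tfrac\sigma2\|v\|^2\quad\text{on }\mathbb C\times\mathbb C.$$

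Let $f$ be the indicator of the $M$th roots of unity, and put $\vartheta:=2\pi/M$. The sequences

$$u^k=\exp(\mathrm ik\vartheta),\qquad v^k=\frac{\sqrt t\,L_{uv}}\sigma\cdot\frac{1-q}{\exp(\mathrm i\vartheta)-q}\,u^k$$

satisfy the ascent step, and $v^k\ne v^*(u^k)$. As $M\to\infty$, the point projected in the descent step is

$$\big(1-t\alpha(L_{uu}+\Lambda)+\mathrm i\,t\alpha\Lambda\kappa'\vartheta+O(\vartheta^2)\big)u^k.$$

At $t\alpha=\alpha^*$, the ratio $t\alpha\Lambda\kappa'/(1-t\alpha(L_{uu}+\Lambda))$ has a positive denominator and equals $1/2$. Choose $t$ so that $t\alpha$ is slightly larger than $\alpha^*$ and this ratio lies in $(1/2,3/2)$. For large $M$, the factor multiplying $u^k$ then has argument in $(\vartheta/2,3\vartheta/2)$. The unique nearest root of unity is $u^{k+1}$, so these sequences form a periodic run. □

The alternating threshold exceeds the parallel one for every choice of the constants. Their ratio is less than $(2\kappa+1)/(2\kappa-1)$, so the worst-case advantage in step size disappears as $\kappa\to\infty$.

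## References

[1] Attouch H, Bolte J, Svaiter BF (2013) Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Math. Programming* 137:91–129.

[2] Bolte J, Sabach S, Teboulle M (2014) Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Programming* 146:459–494.

[3] Bolte J, Sabach S, Teboulle M, Vaisbourd Y (2018) First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28(3):2131–2151.

[4] Boţ RI, Böhm A (2020) Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. arXiv:2007.13605.

[5] Chen Z, Ma S, Zhou Y (2021) Accelerated proximal alternating gradient-descent-ascent for nonconvex minimax machine learning. arXiv:2112.11663.

[6] Chen Z, Zhou Y, Xu T, Liang Y (2021) Proximal gradient descent-ascent: Variable convergence under KŁ geometry. *Internat. Conf. Learn. Representations*.

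[7] Cohen E, Teboulle M (2024) Alternating and parallel proximal gradient methods for nonsmooth, nonconvex minimax: A unified convergence analysis. *Math. Oper. Res.*, https://doi.org/10.1287/moor.2022.0294.

[8] Goujaud B, Dieuleveut A, Taylor A (2023) Counter-examples in first-order optimization: A constructive approach. *IEEE Control Systems Lett.*, arXiv:2303.10503.

[9] Goujaud B, Taylor A, Dieuleveut A (2023) Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[10] Goujaud B, Taylor A, Dieuleveut A (2025) Open problem: Two riddles in heavy-ball dynamics. arXiv:2502.19916.

[11] Kharitenko A, Scherer CW (2022) On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

[12] Lessard L, Recht B, Packard A (2016) Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26(1):57–95.

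[13] Lin T, Jin C, Jordan M (2020) On gradient descent ascent for nonconvex-concave minimax problems. *Internat. Conf. Machine Learn.*, 6083–6093.

[14] Ma B, Xiao N, Zhang J (2026) Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. arXiv:2601.10086.

[15] Ochs P, Chen Y, Brox T, Pock T (2014) iPiano: Inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.* 7(2):1388–1419.

[16] Pugh CC (1967) The closing lemma. *Amer. J. Math.* 89(4):956–1009.

[17] Rockafellar RT, Wets RJB (2004) *Variational Analysis* (Springer, Berlin).

[18] Taylor AB, Hendrickx JM, Glineur F (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Programming* 161:307–345.

[19] Upadhyaya M, Banert S, Taylor AB, Giselsson P (2023) Automated tight Lyapunov analysis for first-order methods. arXiv:2302.06713.

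[20] Willems JC (1972) Dissipative dynamical systems, part I: General theory. *Arch. Rational Mech. Anal.* 45:321–351.

[21] Zhang J, Xiao P, Sun R, Luo ZQ (2020) A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *Adv. Neural Inform. Processing Systems* 33.

[22] Zhang M, Xu Z, So AMC (2026) A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973.
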